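\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RA}{RA}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Sharp Small-Drift Bounds on the Best Possible Accuracy\\ of Adaptive Sentencing Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

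\begin{abstract}
Adaptive predictors for the Saturated Mechanistic Sentencing (SMS) model are judged by how close their relative accuracy comes to that of a predictor that knows the legal weights. We determine how close they can come in the long run, in the worst case over dependent and nonstationary data, as the drift rate $\xi$ of the weights tends to zero. We assume a fixed statutory range and i.i.d.\ noise with a smooth positive density and median zero. First, for every smooth parametric model with compact case and weight sets, we construct a predictor whose accuracy gap is at most $(1+o(1))(4D\xi^2)^{1/3}$ when $\xi$ bounds the root-mean-square drift. Here $D$ is an explicit optimal-design constant. The predictor needs no excitation or identifiability and knows neither $\xi$ nor the noise law. It is not computationally efficient. Second, when $\xi$ bounds only the time-averaged drift, the bound grows by a factor that tends to $1$ as the effective number of weights grows. Third, we prove matching lower bounds, constant included, when the weights may react to earlier judgments. These need one condition on the model. We verify it for the SMS model with positive factors and a wide range of starting points, and for its expanded linear form.
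\end{abstract}

\section{Introduction}

A sentencing predictor that is meant to assist courts should follow the reasoning laid down by law, and its accuracy should be guaranteed on realistic data. Jin, Zheng and Guo \cite{jzg25} pursue both aims with the Saturated Mechanistic Sentencing (SMS) model. The model follows the stages of Chinese sentencing and confines the result to the statutory range. Its weights may drift at an average rate $\xi$, and the cases need not be independent or stationary. The authors ask how much accuracy is achievable at all, and they assess their algorithm by its distance from a predictor that knows the weights. We study the smallest distance that any adaptive predictor can guarantee. There are three difficulties.

Firstly, the existing bounds do not meet. The relative error guaranteed in \cite{jzg25} is a constant multiple of the noise level plus $\xi^{1/2}$, so it need not approach the known-weights value as $\xi\to0$. Later work gives an excess squared error of order $\xi^{1/2}$ for unsaturated linear regression \cite{jzg26}, and a vanishing excess for constant weights \cite{dzwg25}. The benchmark also needs a correction. The best known-weights predictor for relative error is a weighted median \cite{gneiting}, which differs from the median used in \cite{jzg25}.

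Secondly, the SMS model is nonlinear in its weights. Its analysis has relied on multiplying out all products, which turns the $38$ weights of the application in \cite{dzwg25} into $565{,}248$ coefficients. An estimate of these coefficients generally corresponds to no vector of legal weights.

Thirdly, the general theory of drift does not supply the leading constant. Precise formulas for tracking errors assume excitation and concern given algorithms \cite{guoljung}. Without excitation, online learning gives the exponent $2/3$ for squared drift \cite{mc13} and, up to logarithms, for path length \cite{rgs20,bw21}. For smooth mixable losses with $d$ parameters, Zhang, Zhao and Sugiyama \cite{zzs25} obtain $O(d\,\xi^{2/3}\log T)$ per step over $T$ steps, while the lower bound they quote grows as $d^{1/3}$. Their result holds at finite horizons and for arbitrary outcomes. Ours concerns long-run averages under random noise. In that setting it has the order $d^{1/3}\xi^{2/3}$, no logarithm, and a sharp constant in the sense of Pinsker's theorem \cite{pinsker}.

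Our contributions are as follows. They hold under Assumptions \ref{A1} and \ref{A2}, with $T\to\infty$ first and then $\xi\to0$.

\begin{itemize}
\item We construct one predictor whose accuracy gap is at most $(1+o(1))(4D\xi^2)^{1/3}$ under root-mean-square drift $\xi$, for any smooth model. Each prediction comes from one admissible vector of legal weights. The predictor is not told $\xi$ or the noise law. It shows what is attainable and is not an efficient algorithm.

\item Under a time-averaged drift bound as in \cite{jzg25}, which allows abrupt revisions, the same predictor loses at most a further factor $(1+Cn^{-1/6})^2$. Here $n$ is an effective number of weights.

\item Suppose that the weights may depend on earlier judgments, and that the least favourable cases can be given a common latent sentence. Then the first bound is exact in every dimension, and the second is exact as $n\to\infty$, even if each step of the drift is at most $\xi$. With deterministic weights and i.i.d.\ cases, at least one eighth of the first bound remains.
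\end{itemize}

The upper bound uses covariance inflation as in Kalman filtering and \cite{mc13}, exponential weighting of switching experts \cite{vovk,cbl}, and the trace inequality behind AdaGrad \cite{dhs}. The lower bound adapts the Schalkwijk--Kailath feedback scheme \cite{sk} and the entropy argument of data-rate theorems \cite{ne}.

Section \ref{sec:pred} presents the model, the algorithm and the theorems. Section \ref{sec:eval} evaluates the constant for sentencing models, and Section \ref{sec:concl} concludes. The theorems are proved in Appendix \ref{app}.

\section{Sentence Length Prediction}\label{sec:pred}

\subsection{Saturated Mechanistic Sentencing Model}

Fix a statutory range $[L,U]$ with $0<L<U$, and let $S(u)=\min\{U,\max\{L,u\}\}$. Case $k$ has features $x_k$, is decided under weights $\theta_k$, and receives the sentence
\begin{equation}\label{model}
y_{k+1}=S(f_k+\varepsilon_{k+1}),\qquad f_k=f(x_k,\theta_k),\qquad k\ge0 .
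\end{equation}
We call $f_k$ the latent sentence. The SMS model of \cite{jzg25} can be written as
\begin{equation}\label{sms}
f(x,\theta)=aF,\qquad
F=(1+b^\top\bar x)\prod_{i=1}^{m_1}\bigl(1+p_iz^{(i)}\bigr)\,\bigl(1+\eta+q^\top v\bigr).
\end{equation}
Here $a$ is the starting point, and $\bar x\in\mathbb R^4$ lists the victim counts divided by $a$. The vectors $z\in\mathbb R^{m_1}$ and $v\in\mathbb R^{m_2}$ record the priority circumstances and the other circumstances. The legal weights $\theta=(b,p,q,\eta)$ have dimension $d=m_1+m_2+5$. The expanded form analysed in \cite{jzg25} is $f(\varphi,\theta)=\varphi^\top\theta$. We treat a general $f$, which covers both.

A predictor computes $\hat y_{k+1}$ from $x_0,y_1,\dots,y_k,x_k$ and a random seed independent of the data process. We take $\hat y_{k+1}\in[L,U]$, since clipping can only help. Its relative accuracy is
\[
\RA(T)=1-\frac1T\sum_{k<T}\frac{|y_{k+1}-\hat y_{k+1}|}{y_{k+1}} .
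\]

\subsection{Algorithm Design}

\noindent\textbf{Notations and Assumptions}

\smallskip
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|e\|_P^2=e^\top Pe$, and $\Id$ for the identity matrix. Gradients of $f$ are taken in $\theta$. For a filtration $(\mathcal F_k)$ we write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The upper time average of a sequence is
\[
\av{a_k}=\limsup_{T\to\infty}\frac1T\sum_{k<T}a_k .
\]

\begin{assumption}\label{A1}
The cases lie in a compact metric space $\mathcal X$. The weights lie in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The functions $f$, $\nabla f$ and $\nabla^2f$ are continuous on $\mathcal X\times\Theta$. The pair $(x_k,\theta_k)$ is $\mathcal F_k$-measurable.
\end{assumption}

\begin{assumption}\label{A2}
The noise $\varepsilon_{k+1}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It has a fixed positive $C^3$ density $\phi$ with distribution function $\Phi$, and $\Phi(0)=1/2$.
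\end{assumption}

\begin{definition}
Let $\xi_k=\|\theta_k-\theta_{k-1}\|$, with $\xi_0=0$. The classes $\mathcal M_1(\xi)\supset\mathcal M_2(\xi)\supset\mathcal M_\infty(\xi)$ consist of the data processes that satisfy the two assumptions and, almost surely,
\[
\av{\xi_k}\le\xi,\qquad \av{\xi_k^2}\le\xi^2,\qquad \sup_k\xi_k\le\xi,
\]
respectively. The subclass $\mathcal M_{\rm det}(\xi)\subset\mathcal M_\infty(\xi)$ has deterministic weights and i.i.d.\ cases independent of the noise.
\end{definition}

The drift condition of \cite{jzg25} bounds the average of $\xi_k$ over all long windows. It defines a class between $\mathcal M_\infty(\xi)$ and $\mathcal M_1(\xi)$.

\medskip
\noindent\textbf{The Best Predictor with Known Weights}

\smallskip
Let $\mathsf P_u$ be the law of $Y=S(u+\varepsilon)$. The risk $R(t,u)=\E(|Y-t|/Y)$ of predicting $t\in[L,U]$ has derivative
\begin{equation}\label{Psi}
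\Psi(t,u)=\partial_tR=\frac{\Phi(L-u)}L+\int_L^t\frac{\phi(y-u)}y\,dy-\int_t^U\frac{\phi(y-u)}y\,dy-\frac{1-\Phi(U-u)}U .
\end{equation}
Since $\partial_t\Psi=2\phi(t-u)/t>0$, the risk has a unique minimizer $A(u)$. Put $\mathcal E(t,u)=R(t,u)-R(A(u),u)$, and let $\RA^*(T)$ be the accuracy of the predictions $A(f_k)$. Bounded martingale differences average to zero, so for every predictor
\begin{equation}\label{gap}
\Gap:=\limsup_{T\to\infty}\bigl(\RA^*(T)-\RA(T)\bigr)=\av{\mathcal E(\hat y_{k+1},f_k)}\ge0\quad\text{a.s.}
\end{equation}

\begin{remark}
The benchmark in \cite{jzg25} predicts $S(f_k)$, because the denominator $y_{k+1}$ is treated there as fixed. For $L<u<U$ we have $\Psi(u,u)=\E[\operatorname{sgn}(u-Y)(1/Y-1/u)]>0$. Hence $A(u)<u$, and predicting $A(u)$ is strictly better.
\end{remark}

The set $\mathcal O=\{u:L<A(u)<U\}$ is open, bounded and nonempty (Lemma \ref{lem:loss}). Define the curvature of the loss by
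\begin{equation}\label{c}
c(u)=\frac{\phi(A(u)-u)}{A(u)}\,A'(u)^2\qquad(u\in\mathcal O).
\end{equation}
Extend $c$ continuously to $\overline{\mathcal O}$, and by zero elsewhere. The score $\ell(y,u)$ of $\mathsf P_u$ is the $u$-derivative of $\log\Phi(L-u)$, $\log\phi(y-u)$ or $\log(1-\Phi(U-u))$, according as $y=L$, $L<y<U$ or $y=U$. Put
\[
I(u)=\E\,\ell(Y,u)^2>0,\qquad Z(y,u)=\ell(y,u)/I(u),\qquad G=\max_{\mathcal X\times\Theta}\|\nabla f\| .
\]

\noindent\textbf{The Mixture of Local Filters}

\smallskip
A local filter is told roughly where the weights are and, under time-averaged drift, roughly when they move. We call this information advice. The predictor mixes the filters over all advice sequences. It works because the correct advice has a short description.

Fix $s\in\{1,2\}$, a number $0<\xi<\min\{1/2,1/G\}$, numbers $\beta,\mu>0$, and a positive function $w$. Put
\[
\rho=\xi^{1/4},\qquad r=(\xi/G^2)^{1/3}.
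\]
Let $\mathcal N\subset\Theta$ be a $\rho/2$-net with $O(\rho^{-d})$ points. Let $N_0$ be the power of $4$ with $N_0\le r/\xi<4N_0$, and let $j(k)$ be the least $j\ge0$ such that $N_04^{-j}$ divides $k$.

The advice at time $k$ is a pair $\alpha_k=(\chi_k,i_k)$. Under the prior, all components are independent.
\begin{itemize}
\item With probability $1-\xi$ we have $\chi_k=\varnothing$. Otherwise $\chi_k$ is uniform on $\mathcal N$. At time $0$ it is always uniform on $\mathcal N$.
\item If $s=2$, then $i_k=0$. If $s=1$, each integer $i\ge2^{j(k)}$ has probability $2^{-i-1}$, and $0$ has the remaining probability.
\end{itemize}
Write $\pi_k$ for the prior law of $\alpha_k$. Set $Q_k=\beta\xi$ if $s=2$, and $Q_k=\beta r\,i_k$ if $s=1$.

\begin{algorithm}[H]
\caption{Local filter with doubled gain, for one advice sequence}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE If $\chi_k\ne\varnothing$, restart: $\theta^c=\hat\theta_k=\chi_k$, \ $P_k=\rho^2\Id$, \ $\mathcal B=\{\theta\in\Theta:\|\theta-\theta^c\|\le\rho\}$.
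\STATE Otherwise set $\hat\theta_k=\hat\theta_{k-1}^+$ and $P_k=P_{k-1}^++Q_k\Id$.
\STATE Receive $x_k$ and predict $A(f(x_k,\hat\theta_k))$.
\STATE Put $u_k=f(x_k,\theta^c)$, \ $g_k=\nabla f(x_k,\theta^c)$, \ $w_k=w(u_k)$.
\STATE Receive $y_{k+1}$ and put $\zeta_{k+1}=Z(y_{k+1},u_k)-g_k^\top(\hat\theta_k-\theta^c)$.
\STATE Set $(P_k^+)^{-1}=P_k^{-1}+\tfrac13w_kg_kg_k^\top$.
\STATE Let $\hat\theta_k^+$ be the projection of $\hat\theta_k+\tfrac23w_kP_k^+g_k\zeta_{k+1}$ onto $\mathcal B$ in the norm $\|\cdot\|_{(P_k^+)^{-1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{tuned predictor} follows one filter at time $k$. It draws the advice $(\alpha_0,\dots,\alpha_k)$ with probability proportional to
\begin{equation}\label{mix}
\prod_{l\le k}\pi_l(\alpha_l)\cdot\exp\Bigl(-\mu\sum_{l<k}\frac{|y_{l+1}-\hat y^{\alpha}_{l+1}|}{y_{l+1}}\Bigr),
\end{equation}
where $\hat y^\alpha$ denotes the predictions of that filter.

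The \emph{final predictor} removes the tuning. List all tuned predictors with rational $\xi,\beta,\mu$ in which $A,w,Z$ are replaced by polynomials with rational coefficients. The polynomial for $A$ is clipped to $[L,U]$, and the one for $w$ must be positive on the range of $f$. For $Z$ we use one polynomial for each of $y=L$, $L<y<U$ and $y=U$. The final predictor draws a member of this countable list by exponential weights, applied to the members' losses averaged over their own draws. Member $i$ has prior weight $2^{-i}$. The weights are reset at each time $2^l$, and the learning rate is then set to $2^{-l/2}$.

\begin{remark}
Every prediction is a scalar function of $f(x_k,\hat\theta_k)$, where the legal weights $\hat\theta_k\in\Theta$ and the function are drawn without looking at $x_k$. Without excitation, $\hat\theta_k$ need not be close to $\theta_k$, and we do not claim that it is. The filter differs from a Kalman filter in two ways. Its gain is doubled, and we will take $w\approx c$, so that cases are weighted by the curvature of the loss instead of the Fisher information.
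\end{remark}

\subsection{Main Theorems}

For $\theta\in\Theta$ and a probability measure $\nu$ on $\mathcal X$, define
\begin{equation}\label{K}
K(\theta,\nu)=\int\frac{c(f(x,\theta))^3}{I(f(x,\theta))^2}\,\nabla f(x,\theta)\nabla f(x,\theta)^\top\nu(dx),
\qquad D=\sup_{\theta,\nu}\bigl(\tr K(\theta,\nu)^{1/2}\bigr)^2 .
\end{equation}
We assume $D>0$. With $\kappa=\max c^3/I^2$, the effective number of weights is $n=D/(\kappa G^2)$. Since $(\tr K^{1/2})^2\le d\tr K$, we have $n\le d$.

We first bound the gap from above.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{A1} and \ref{A2}, the final predictor satisfies, almost surely,
\begin{align}
\Gap&\le(1+o(1))\,(4D\xi^2)^{1/3}&&\text{for every process in }\mathcal M_2(\xi),\label{up2}\\
\Gap&\le\bigl((1+Cn^{-1/6})^2+o(1)\bigr)(4D\xi^2)^{1/3}&&\text{for every process in }\mathcal M_1(\xi).\label{up1}
\end{align}
The constant $C$ depends only on $\phi,L,U$. For a fixed model and noise law, the terms $o(1)$ are deterministic, are uniform over the processes, and vanish as $\xi\to0$.
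\end{theorem}

For the converse, define the minimax gap
\[
\Gamma_s(\xi)=\inf_{\text{predictors}}\ \sup_{\mathcal M_s(\xi)}\E\Gap,\qquad s\in\{1,2,\infty,{\rm det}\},
\]
where predictors may know $\xi$ and $\phi$. Let $D_0$ be the supremum in \eqref{K} restricted to \emph{level designs}. These are the pairs $(\theta,\nu)$ in which $\theta$ is interior, $\nu$ has finite support, and $f(\cdot,\theta)$ takes a single value in $\mathcal O$ on that support. Put $n_0=D_0/(\kappa G^2)$.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $D_0>0$. As $\xi\to0$,
\begin{enumerate}
\item[(i)] $\Gamma_2(\xi)\ge(1-o(1))\,(4D_0\xi^2)^{1/3}$;
\item[(ii)] $\Gamma_\infty(\xi)\ge(1-4n_0^{-1/4}-o(1))\,(4D_0\xi^2)^{1/3}$;
\item[(iii)] $\Gamma_{\rm det}(\xi)\ge(\tfrac18-o(1))\,(4D_0\xi^2)^{1/3}$.
\end{enumerate}
\end{theorem}

The two theorems together determine the best possible accuracy.

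\begin{corollary}\label{cor}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $D_0=D>0$. Then
\[
\lim_{\xi\to0}\frac{\Gamma_2(\xi)}{(4D\xi^2)^{1/3}}=1 .
\]
For any drift class between $\mathcal M_\infty(\xi)$ and $\mathcal M_1(\xi)$, including that of \cite{jzg25}, all limit points of the corresponding ratio lie in
\[
\Bigl[\max\{\tfrac18,\,1-4n^{-1/4}\},\ (1+Cn^{-1/6})^2\Bigr].
\]
\end{corollary}

\begin{remark}
For large $n$, abrupt revisions therefore cost almost the same as gradual drift of the same average size. The processes used in (i) and (ii) have weights that react to earlier sentences. Assumption \ref{A1} allows this, and it is plausible where courts respond to precedent. For deterministic weights we determine the gap only up to a constant factor.
\end{remark}

\section{Evaluation of the Optimal Accuracy for Sentencing Models}\label{sec:eval}

We now verify $D_0=D$ for the two models of \cite{jzg25}. In each model, drift is measured in its own parameters.

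\subsection{The SMS Model in Its Legal Weights}

If $u\in\mathcal O$, then $\Psi(L,u)<0$. By \eqref{Psi} this forces $\Phi(L-u)<1/2$, so $\mathcal O\subset(L,\infty)$.

\begin{proposition}\label{prop:sms}
In model \eqref{sms}, let $(\bar x,z,v)$ range over a compact set, and let $a$ range independently over $[a_-,a_+]\subset(0,\infty)$. Suppose that all factors of $F$ are positive, and that $u/F\in[a_-,a_+]$, for all cases, all weights and all $u\in\mathcal O$. Then
\[
D_0=D=\max_u\frac{u^2c(u)^3}{I(u)^2}\cdot\max_{\theta,\nu}\Bigl(\tr\Bigl(\int hh^\top d\nu\Bigr)^{1/2}\Bigr)^2,
\]
where
\[
h=\nabla\log F=\Bigl(\frac{\bar x}{1+b^\top\bar x},\ \Bigl(\frac{z^{(i)}}{1+p_iz^{(i)}}\Bigr)_{i},\ \frac{(v,1)}{1+\eta+q^\top v}\Bigr).
\]
\end{proposition}

\begin{proof}
Since $\nabla f=fh$, the displayed value bounds $D$ from above. Conversely, by continuity we may take $u\in\mathcal O$ and $\theta$ interior with arbitrarily small loss. By Carath\'eodory's theorem we may take $\nu$ finitely supported. Give each case in its support the starting point $u/F$. This leaves $h$ unchanged and produces a level design.
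\end{proof}

For example, suppose also that the circumstances are binary, that each can occur alone, and that boundedly many occur in one case. Let $\bar x$ be bounded, and let $a$ and the factors of $F$ lie between positive constants, all uniformly in $m=m_1+m_2$. Then $G=O(1)$. For the uniform design on $m$ single-circumstance cases, the $(p,q)$ block of $\int hh^\top d\nu$ is diagonal with entries of order $1/m$. Eigenvalue interlacing gives $D\gtrsim m$. Hence $D$ and $n$ both have order $d$, and the gap has order $d^{1/3}\xi^{2/3}$. The factor $2^{m_1}$ of the expansion does not appear.

\subsection{The Expanded Linear Model}

\begin{proposition}
Let $f(\varphi,\theta)=\varphi^\top\theta$. Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^d$ that contains the coordinate vectors, and let $\Theta$ be a box containing $\mathcal O^d$. Then $D_0=D=\kappa d$ and $n=d$.
\end{proposition}

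\begin{proof}
Here $G=1$, so $D\le\kappa d$. For $u\in\mathcal O$, take $\theta=(u,\dots,u)$ and $\nu$ uniform on the coordinate vectors. This level design has $(\tr K^{1/2})^2=d\,c(u)^3/I(u)^2$. Now take the supremum over $u$.
\end{proof}

For this model, under the drift condition of \cite{jzg25}, the minimax gap is therefore
\[
\bigl(1+O(d^{-1/6})+o(1)\bigr)\,(4\kappa d\,\xi^2)^{1/3}\qquad\text{as }\xi\to0 .
\]

\section{Conclusion}\label{sec:concl}

For the sentencing models of Section \ref{sec:eval}, the worst-case accuracy lost by not knowing slowly drifting weights is $(4D\xi^2)^{1/3}$ to leading order. This is exact for root-mean-square drift, and it becomes exact for time-averaged drift as the effective number of weights grows. It is attained while predicting with legal weights and without knowing the noise law. We give no rate of convergence in $T$, no efficient implementation and no experiments. The exact constant remains open for deterministic weights, for time-averaged drift at fixed $n$, and for models with $D_0<D$.

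\appendix
\section{Proof of Main Theorems}\label{app}

The letter $C$ denotes constants that depend only on $\phi,L,U$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on the model, on $w$, and on the design fixed in a lower bound. They are deterministic, and uniform over times, processes and predictors. Inside $\av{\cdot}$ we freely replace a bounded $\mathcal F_{k+1}$-measurable term by its $\E_k$-expectation, as in \eqref{gap}.

With respect to Lebesgue measure on $(L,U)$ plus unit masses at the endpoints, $\mathsf P_u$ has a density that is $C^3$ in $u$. For bounded $u$, this density is bounded away from zero and its derivatives are bounded. Hence $Z$ is bounded there. For $u,u'$ in a bounded set and $Y\sim\mathsf P_{u'}$, Taylor's formula gives
\begin{gather}
\E Z(Y,u)=u'-u+O(|u'-u|^2),\qquad \E Z(Y,u)^2=1/I(u)+O(|u'-u|),\label{score}\\
\mathrm{KL}(\mathsf P_{u'}\,\|\,\mathsf P_u)=\tfrac12I(u)(u'-u)^2+O(|u'-u|^3).\label{kl}
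\end{gather}

\begin{lemma}\label{lem:loss}
The function $A$ is Lipschitz, the set $\mathcal O$ is open, bounded and nonempty, and $c$ is bounded and upper semicontinuous. For all $t\in[L,U]$ and $u\in\mathbb R$,
\begin{equation}\label{bern}
(t-A(u))^2\le C\,\mathcal E(t,u).
\end{equation}
For $u,u'$ in a bounded set,
\begin{equation}\label{curv}
\mathcal E(A(u'),u)=\int_u^{u'}2c(\omega)(\omega-u)\,d\omega+O(|u'-u|^3).
\end{equation}
\end{lemma}

\begin{proof}
Uniformly in $t$, $\Psi(t,u)$ tends to $1/L$ as $u\to-\infty$ and to $-1/U$ as $u\to\infty$. So for large $|u|$ the minimizer is the corresponding endpoint, and $\mathcal E(t,u)\ge|t-A(u)|/(2U)$. For bounded $u$, the derivative $\partial_t\Psi$ is bounded away from zero and $\partial_u\Psi$ is bounded. These facts give \eqref{bern}, the Lipschitz property and the claims on $\mathcal O$.

On $\mathcal O$ we have $\Psi(A(\omega),\omega)=0$ and $A'=-\partial_u\Psi/\partial_t\Psi$. Thus $c=\frac12\partial_t\Psi\cdot(A')^2$ extends continuously to $\overline{\mathcal O}$, and its extension by zero is upper semicontinuous. Finally,
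\[
\mathcal E(A(u'),u)=\int_u^{u'}\Psi(A(\omega),u)A'(\omega)\,d\omega .
\]
On $\mathcal O$ the integrand is $2c(\omega)(\omega-u)+O(|\omega-u|^2)$. Outside $\mathcal O$ the function $A$ is extremal, so $A'=0$ wherever it exists. It remains to see that $c=0$ almost everywhere on $\partial\mathcal O$. A point of $\partial\mathcal O$ with $c>0$ is a simple zero of $\Psi(L,\cdot)$ or of $\Psi(U,\cdot)$, and there are only countably many such points.
\end{proof}

\subsection{The Upper Bound}

Define $K_w$ and $D_w$ by \eqref{K} with $w$ in place of $c$. The positive Lipschitz functions
\[
w^{(l)}(u)=1/l+\sup_\omega\{c(\omega)-l|u-\omega|\},\qquad l\ge1,
\]
decrease to $c$ and are at most $1+\max c$. The functions $\tr K_{w^{(l)}}^{1/2}$ are continuous on the compact space of pairs $(\theta,\nu)$, and they decrease to $\tr K^{1/2}$. Hence $D_{w^{(l)}}\downarrow D$. Fix one such $w$ and put
\[
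\Delta=(4D_w\xi^2)^{1/3},\qquad \beta=3\xi/\Delta .
\]
Note that $\beta\asymp\xi^{1/3}$ and $\rho^3=o(\Delta)$. We first analyse the tuned predictor with these values and the true $A$ and $Z$.

\begin{lemma}[The correct advice]\label{lem:advice}
For every process in $\mathcal M_s(\xi)$, $s\in\{1,2\}$, there are an adapted advice sequence $\alpha^*$ and an adapted sequence $\bar\theta_k$ with the following properties almost surely.
\begin{enumerate}
\item[(a)] Both $\theta_k$ and $\bar\theta_k$ lie in the current set $\mathcal B$. Restarts have upper density at most $3\xi^{3/4}$, and $\|P_k\|=O(\rho^2)$.
\item[(b)] $\av{Q_k}\le\beta\xi$ and $\av{\|\bar\theta_k-\bar\theta_{k-1}\|^2/Q_k}\le\xi/\beta$. Terms at restarts and terms $0/0$ count as zero.
\item[(c)] If $s=2$, then $\bar\theta_k=\theta_k$ and $\av{-\log\pi_k(\alpha_k^*)}=O(\xi^{3/4}\log(1/\xi))$.
\item[(d)] If $s=1$, then $\av{\|\theta_k-\bar\theta_k\|^2}\le5r^2$ and $\av{-\log\pi_k(\alpha_k^*)}\le26\xi/r+O(\xi^{3/4}\log(1/\xi))$.
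\end{enumerate}
\end{lemma}

\begin{proof}
At a restart time $k_0$, choose a net point within $\rho/2$ of $\theta_{k_0}$. Let $\mathsf L_k=\sum_{k_0<l\le k}\xi_l$. Restart again at the first $k$ with $\mathsf L_k>\rho/2$ or $k-k_0\ge\rho/\xi$. We call the times from one restart until just before the next a segment. Since $\av{\xi_k}\le\xi$, restarts have upper density at most $3\xi/\rho$. Within a segment, the polygonal path through the $\theta_k$ stays in $\mathcal B$. The components $\chi_k$ cost $O(\log(1/\xi))$ per restart and at most $2\xi$ per other step.

For $s=2$ take $\bar\theta_k=\theta_k$. Then (b) and (c) follow.

For $s=1$ keep an integer counter $n_k$. At a restart put $n_k=i_k=0$. At other times put
\[
i_k=\begin{cases}\lfloor \mathsf L_k/r-n_{k-1}\rfloor&\text{if }\mathsf L_k/r-n_{k-1}\ge2^{j(k)},\\0&\text{otherwise,}\end{cases}
\qquad n_k=n_{k-1}+i_k .
\]
Let $\bar\theta_k$ be the point at arc length $rn_k$ along the path of the segment. Then $\|\bar\theta_k-\bar\theta_{k-1}\|\le ri_k$ within a segment, and $\av{ri_k}\le\xi$. This gives (b). For both values of $s$, the $Q_k$ added within a segment sum to at most $\beta\rho=o(\rho^2)$, which completes (a).

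To prove (d), put $\lambda_k=\mathsf L_k/r-n_k$. Then $\|\theta_k-\bar\theta_k\|\le r\lambda_k$ and $0\le\lambda_k<2^{j(k)}$. Divide each segment into maximal runs on which $n_k$ is constant. On a run, $\lambda_k$ is nondecreasing. The times with $\lambda_k\ge2^j$ are therefore consecutive, and none of them is a multiple of $N_04^{-j}$. So there are fewer than $N_04^{-j}$ of them. If $\lambda$ is the last value on the run, then
\[
\sum_{\rm run}\lambda_k^2\le|{\rm run}|+\sum_{j\ge0:\,2^j\le\lambda}4^{j+1}N_04^{-j}\le|{\rm run}|+4N_0\lfloor\lambda\rfloor .
\]
For every run but the last, $\lfloor\lambda\rfloor$ is at most the next increment of the counter. Hence the numbers $r\lfloor\lambda\rfloor$ sum to at most the path length of the segment, and $\av{\lambda_k^2}\le1+4N_0\xi/r\le5$.

A symbol $i_k\ge1$ costs $(i_k+1)\log2\le2i_k$. A symbol $0$ costs at most $2\cdot2^{-2^{j(k)}}$. Among $N_0$ consecutive times, at most $4^j$ have $j(k)=j$. So the zeros cost at most $2\sum_j4^j2^{-2^j}<6$ per $N_0$ steps. The total rate is at most $2\xi/r+6/N_0\le26\xi/r$.
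\end{proof}

The next two lemmas concern the filter that follows $\alpha^*$. Write $I_k=I(u_k)$ and $\sigma_k=g_k^\top P_kg_k=O(\rho^2)$.

\begin{lemma}[The accumulated gain]\label{lem:gain}
Almost surely, $\av{w_k^2\sigma_k/I_k}\le(1+o(1))\sqrt{3\beta\xi D_w}$.
\end{lemma}

\begin{proof}
The argument is pathwise. Fix $T$ and cut the last segment at $T$. Let $\Lambda=\xi^{-5/8}$. For a segment with centre $\theta^c$ and empirical case distribution $\nu$, put
\[
\tilde K=K_w(\theta^c,\nu)+\xi\Id,\qquad H=\Lambda\tilde K^{1/2}/\tr\tilde K^{1/2}.
\]
Then $\tr H=\Lambda$, and the average of $w_k^3I_k^{-2}\|g_k\|^2_{H^{-1}}$ over the segment is
\begin{equation}\label{design}
\tr(H^{-1}K_w)\le(\tr\tilde K^{1/2})^2/\Lambda\le(D_w+o(1))/\Lambda .
\end{equation}
Let $\tau_k=g_k^\top P_k(H^{-1}+P_k)^{-1}P_kg_k$. By Cauchy--Schwarz, $\sigma_k^2\le\tau_k(\|g_k\|_{H^{-1}}^2+\sigma_k)$. Therefore
\begin{equation}\label{sig}
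\sigma_k\le\tau_k+\sqrt{\tau_k}\,\|g_k\|_{H^{-1}} .
\end{equation}

Consider the nonnegative potential $\log\det(\Id+HP)$. At a restart it is at most $d\log(1+\Lambda)$. Adding $Q_k\Id$ to $P$ raises it by at most $\Lambda Q_k$. Since $P_k^+=P_k-w_kP_kg_kg_k^\top P_k/(3+w_k\sigma_k)$, passing from $P_k$ to $P_k^+$ lowers it by
\[
-\log\Bigl(1-\frac{w_k\tau_k}{3+w_k\sigma_k}\Bigr)\ge\frac{w_k\tau_k}{3+o(1)} .
\]
Sum over the segments and use Lemma \ref{lem:advice}. This gives
\[
\limsup_T\frac1T\sum_{k<T}w_k\tau_k\le(3+o(1))\bigl(\Lambda\beta\xi+3\xi^{3/4}d\log(1+\Lambda)\bigr)=(3+o(1))\Lambda\beta\xi ,
\]
because $\Lambda\beta\xi\asymp\xi^{17/24}$. Now multiply \eqref{sig} by $w_k^2/I_k$ and average. The first term contributes $O(\xi^{17/24})=o(\xi^{2/3})$. By Cauchy--Schwarz and \eqref{design}, the second contributes at most $(1+o(1))\sqrt{3\beta\xi D_w}$, which has order $\xi^{2/3}$.
\end{proof}

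\begin{lemma}[The error of the filter]\label{lem:filter}
Let $\mathcal E_k^*=\mathcal E(A(f(x_k,\hat\theta_k)),f_k)$. Put $b_k=g_k^\top(\theta_k-\bar\theta_k)$ and $B=\av{w_kb_k^2}$. Almost surely,
\[
\av{\mathcal E_k^*}^{1/2}\le(1+o(1))\sqrt\Delta+\sqrt B .
\]
\end{lemma}

\begin{proof}
Let $\psi_k=g_k^\top(\theta_k-\hat\theta_k)$. All the vectors involved lie in $\mathcal B$. So $\psi_k,b_k=O(\rho)$, and $f_k-f(x_k,\hat\theta_k)=\psi_k+O(\rho^2)$. Since $c\le w$ and $w$ is Lipschitz, \eqref{curv} and \eqref{score} give
\begin{equation}\label{local}
\mathcal E_k^*\le w_k\psi_k^2+O(\rho^3),\qquad
\E_k\zeta_{k+1}=\psi_k+O(\rho^2),\qquad
\E_k\zeta_{k+1}^2=1/I_k+O(\rho).
\end{equation}
Consider the Lyapunov functions $V_k=\|\bar\theta_k-\hat\theta_k\|^2_{P_k^{-1}}$ and $V_k^+=\|\bar\theta_k-\hat\theta_k^+\|^2_{(P_k^+)^{-1}}$. The projection does not increase the distance to $\bar\theta_k$, and $P_k^+\preceq P_k$. Expanding the square yields
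\[
V_k^+-V_k\le\tfrac13w_k(\psi_k-b_k)^2-\tfrac43w_k(\psi_k-b_k)\zeta_{k+1}+\tfrac49w_k^2\sigma_k\zeta_{k+1}^2 .
\]
The right side is bounded. By \eqref{local}, its $\E_k$-expectation is
\[
-w_k\psi_k^2+\tfrac23w_k\psi_kb_k+\tfrac13w_kb_k^2+\tfrac49w_k^2\sigma_k/I_k+O(\rho^3).
\]
At a restart, $V_k\le1$. At other times, the identity $\|e\|^2_{P^{-1}}=\max_x(2x^\top e-x^\top Px)$ gives
\[
V_k\le V_{k-1}^++\|\bar\theta_k-\bar\theta_{k-1}\|^2/Q_k .
\]
Sum these inequalities and apply Lemmas \ref{lem:advice} and \ref{lem:gain}. With $W=\av{w_k\psi_k^2}$ we obtain
\[
W\le\tfrac23\sqrt{WB}+\tfrac13B+\tfrac49\sqrt{3\beta\xi D_w}+\xi/\beta+o(\Delta).
\]
Our choice of $\beta$ makes the third and fourth terms equal to $2\Delta/3$ and $\Delta/3$. Hence $(\sqrt W-\frac13\sqrt B)^2\le(1+o(1))\Delta+\frac49B$. The lemma follows from this and \eqref{local}.
\end{proof}

The following is the usual fast-rate argument under a Bernstein condition \cite{fast}. We apply it to an expert that is itself an adapted process.

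\begin{lemma}[Mixing]\label{lem:mix}
There is $\mu_0>0$, depending only on $\phi,L,U$, such that for $\mu\le\mu_0$ the tuned predictor satisfies
\[
\Gap\le(1+C\mu)\bigl(\av{\mathcal E_k^*}+\mu^{-1}\av{-\log\pi_k(\alpha_k^*)}\bigr)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Let $X_k^\alpha=(|y_{k+1}-\hat y^\alpha_{k+1}|-|y_{k+1}-A(f_k)|)/y_{k+1}$. Then $|X_k^\alpha|\le|\hat y^\alpha_{k+1}-A(f_k)|/L\le U/L$. By \eqref{bern}, $\E_k(X_k^\alpha)^2\le C\,\E_kX_k^\alpha$. The probabilities $\varpi_k(\alpha)$ defined by \eqref{mix} are $\mathcal F_k$-measurable. They are unchanged if the losses are replaced by $X^\alpha_l$. Telescoping their normalizing constants gives, on every path,
\[
\sum_{k<T}\log\sum_\alpha\varpi_k(\alpha)e^{-\mu X_k^\alpha}\ge\sum_{k<T}\bigl(\log\pi_k(\alpha_k^*)-\mu X_k^{\alpha^*}\bigr).
\]
For $\mu\le L/U$, each term on the left is at most $-\mu\sum_\alpha\varpi_k(\alpha)(X_k^\alpha-\mu(X_k^\alpha)^2)$. Passing to conditional expectations, we get
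\[
(1-C\mu)\av{\textstyle\sum_\alpha\varpi_k(\alpha)\E_kX_k^\alpha}\le\av{\mathcal E_k^*}+\mu^{-1}\av{-\log\pi_k(\alpha_k^*)} .
\]
The draws are independent given the data, so the average on the left equals $\Gap$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $s=2$ take $\mu=\xi^{1/24}$. Then $B=0$, and the lemmas give $\Gap\le(1+o(1))\Delta$ for the tuned predictor.

For $s=1$ put $\epsilon=n^{-1/6}$ and take $\mu=\mu_0\min\{1,\epsilon\}$. By the definitions of $r$ and $n$,
\[
G^2r^2=\xi/r=(G\xi)^{2/3}\le C\epsilon^2\Delta .
\]
Also $B\le5(1+\max c)G^2r^2$. The lemmas now give
\[
\Gap/\Delta\le(1+C\mu)\bigl((1+C\epsilon)^2+C\epsilon^2/\mu\bigr)+o(1)\le(1+C\epsilon)^2+o(1),
\]
with a larger $C$ in the last step.

It remains to remove the tuning. Replace $\xi$ by a rational number in $[\xi,\xi+\xi^2]$. By Weierstrass' theorem, the list has a member whose three functions are uniformly within $\rho^3$ of $A,w,Z$ on the range of $f$. We may also require its $\beta,\mu$ to lie between $1-\rho$ and $1$ times the values above. These changes are absorbed by the error terms in \eqref{local}, and they change $D_w$ by $o(1)$. So this member satisfies the same bound.

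For losses in $[0,U/L]$, exponential weights with prior $2^{-i}$ and rate $\mu'$ have expected regret at most $i\log2/\mu'+\mu'N(U/L)^2/8$ against member $i$ over $N$ steps \cite[Chapters 2 and 4]{cbl}. With our resets, the regret up to time $T$ is $O(i\sqrt T)$ on every data path. Hence the gap of the final predictor is almost surely at most that of every member. This holds for each $w=w^{(l)}$, and $D_{w^{(l)}}\downarrow D$. Both \eqref{up2} and \eqref{up1} follow.
\end{proof}

\subsection{The Lower Bounds}

Fix a level design $(\theta^0,\nu)$ with level $u_0\in\mathcal O$ and $D'=(\tr K(\theta^0,\nu)^{1/2})^2>0$. We prove the bounds with $D'$ in place of $D_0$, and then let $D'\uparrow D_0$. Put
\[
c_0=c(u_0),\qquad I_0=I(u_0),\qquad g(x)=\nabla f(x,\theta^0),\qquad J=I_0\int gg^\top d\nu .
\]
Then $K(\theta^0,\nu)=(c_0/I_0)^3J$. From now on, vectors and matrices are restricted to the range of $J$. This range contains $g(x)$ for all $x$ in the support of $\nu$.

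In all our processes the cases are i.i.d.\ with law $\nu$ and independent of the noise. Write $g_k=g(x_k)$. The weights are $\theta_k=\theta^0+\vartheta_k$, with
\[
\|\vartheta_k\|\le\bar\rho:=2\xi^{1/4}\log(1/\xi).
\]
Thus $\theta_k\in\Theta$ for small $\xi$. The latent sentence $f_k=u_0+g_k^\top\vartheta_k+O(\bar\rho^2)$ lies in $\mathcal J=[u_0-G\bar\rho,\,u_0+G\bar\rho]$.

\begin{lemma}\label{lem:est}
Each prediction $\hat y_{k+1}$ determines a number $\hat u_k\in\mathcal J$ with
$\mathcal E(\hat y_{k+1},f_k)\ge(c_0-o(1))(\hat u_k-f_k)^2$.
\end{lemma}

\begin{proof}
Since $c_0>0$, the function $A$ is strictly monotone on $\mathcal J$ for small $\xi$. Clip $\hat y_{k+1}$ to the interval $A(\mathcal J)$ and write the result as $A(\hat u_k)$. The convex function $\mathcal E(\cdot,f_k)$ has its minimum in this interval, so clipping does not increase it. Now apply \eqref{curv}.
\end{proof}

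\begin{proof}[Proof of Theorem \ref{thm:lower}(i) and (ii)]
The weights will move away from an estimate computed from past sentences. This motion creates entropy. The sentences must remove that entropy, and they can do so only when they are predicted imperfectly.

\smallskip
\emph{Step 1: the process.} Define $\gamma\asymp\xi^{2/3}$ by $\gamma^3\tr J^{1/2}=4\xi^2$. Put $M=\gamma J^{1/2}/2$ and $\delta=\|M\|/\tr M\le1$. Then
\begin{equation}\label{ids}
\gamma^2\tr M=2\xi^2,\qquad \frac{2c_0}{I_0}\tr M=(4D'\xi^2)^{1/3},\qquad
\delta^2\le\frac{\tr K(\theta^0,\nu)}{D'}\le\frac{\kappa G^2}{D'} .
\end{equation}
Let $R_0=\log(1/\xi)$. For (i), let $v(z)$ be the projection of $z$ onto the ball of radius $R_0\xi$ about $0$. For (ii), let $v(z)=\xi z/\|z\|$, with $v(0)=0$.

The process consists of i.i.d.\ cycles. A cycle starts with $m_0=0$ and with $\vartheta_0$ uniform on the ball of radius $\xi$. For $0\le k<N:=\lceil\xi^{-3/4}\rceil$, put
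\begin{gather*}
e_k=\vartheta_k-m_k,\qquad z_k=Me_k,\qquad v_k=v(z_k),\qquad \vartheta_{k+1}=\vartheta_k+v_k,\\
m_{k+1}=m_k+\gamma I_0J^{-1/2}g_k\bigl(Z(y_{k+1},u_0)-g_k^\top m_k\bigr).
\end{gather*}
The weights then return from $\vartheta_N$ to $0$ along a line, in steps of length $\xi$ except for a shorter last one. The cycle lasts at most $N+2+\|\vartheta_N\|/\xi$ steps, and $\|\vartheta_k\|\le\bar\rho$ throughout. In (ii) the process belongs to $\mathcal M_\infty(\xi)$.

Below, a bar denotes the expectation of the average over $0\le k<N$. Put $W=\overline{\|z_k\|^2}$ and $t=\overline{\|z_k\|}/\xi$.

\smallskip
\emph{Step 2: second moments.} Condition on $\vartheta_0$ and on the data that precede $x_k$. By \eqref{score}, the increment $m_{k+1}-m_k$ has mean $2z_k+O(\gamma\bar\rho^2)=2z_k+o(\xi)$. Its second-moment matrix is $\gamma^2(\Id+O(\bar\rho+\|e_k\|^2))$. Using \eqref{ids}, $\|v_k\|\le R_0\xi$ and $\gamma\|e_k\|=O(\|z_k\|)$, we find that $\|e_{k+1}\|_M^2-\|e_k\|_M^2$ has conditional mean
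\[
2z_k^\top v_k-4\|z_k\|^2+2\xi^2+o(\xi^2+\|z_k\|^2).
\]
Summing over $k$ gives
\begin{equation}\label{lyap}
N^{-1}\E\|e_N\|_M^2+4W\le2\,\overline{z_k^\top v_k}+2\xi^2+o(\xi^2+W).
\end{equation}
In (i) we have $\overline{z_k^\top v_k}\le W$. In (ii) we have $\overline{z_k^\top v_k}=t\xi^2\le\xi\sqrt W$. So in both cases
\begin{equation}\label{mom}
W\le(1+o(1))\xi^2,\qquad t\le1+o(1),\qquad \E\|e_N\|^2=O(N\gamma^2).
\end{equation}

\emph{Step 3: information.} Let $\mathcal G_k=\sigma(x_0,y_1,\dots,x_{k-1},y_k)$ within the cycle. Let $\mathsf I_k$ be the mutual information between $\vartheta_k$ and $y_{k+1}$, given $\mathcal G_k$ and $x_k$. For any $\hat u_k\in\mathcal J$ determined by $\mathcal G_k$ and $x_k$, the variational formula for mutual information and \eqref{kl} give
\begin{equation}\label{info}
\mathsf I_k\le\E\,\mathrm{KL}(\mathsf P_{f_k}\,\|\,\mathsf P_{\hat u_k})\le(I_0/2+o(1))\,\E(\hat u_k-f_k)^2 .
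\end{equation}

The vector $m_k$ is $\mathcal G_k$-measurable, and $\vartheta_{k+1}-m_k=M^{-1}z_k+v(z_k)$. The map $z\mapsto M^{-1}z+v(z)$ is injective, because $v$ is a subgradient of a convex function. It is $C^1$ off a closed null set. The Jacobian matrix of $\vartheta_k\mapsto\vartheta_{k+1}$ is $\Id+v'(z_k)M$. The product $v'(z_k)M$ of two positive semidefinite matrices has nonnegative eigenvalues, so the determinant is at least $1+\tr(v'(z_k)M)$.

By induction, $\vartheta_k$ has a density given $\mathcal G_k$. Its conditional differential entropy $\mathsf H_k$ satisfies
\[
\mathsf H_{k+1}\ge\mathsf H_k-\mathsf I_k+\E\log\bigl(1+\tr(v'(z_k)M)\bigr).
\]
These entropies are finite, since each $\mathsf I_k$ is finite and $\vartheta_k$ is bounded. The uniform law maximizes entropy on a ball, so $\mathsf H_N-\mathsf H_0\le d\log(\bar\rho/\xi)=o(N\gamma)$. Hence
\begin{equation}\label{ent}
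\overline{\mathsf I_k}\ge\overline{\log(1+\tr(v'(z_k)M))}-o(\gamma).
\end{equation}

In (i), $v'(z_k)=\Id$ when $\|z_k\|<R_0\xi$. By \eqref{mom}, this fails with average probability $O(R_0^{-2})$. Thus
\begin{equation}\label{info2}
\overline{\mathsf I_k}\ge(1-o(1))\tr M .
\end{equation}
In (ii), $v'(z)=\xi(\Id-zz^\top/\|z\|^2)/\|z\|$, so $\tr(v'(z)M)\ge(1-\delta)\xi\tr M/\|z\|$. For $a\ge0$ the function $x\mapsto\log(1+a/x)$ is convex. By Jensen's inequality and \eqref{mom},
\begin{equation}\label{infoinf}
\overline{\mathsf I_k}\ge\log\bigl(1+(1-\delta)\tr M/t\bigr)-o(\gamma)\ge(1-\delta-o(1))\tr M .
\end{equation}

\emph{Step 4: the return is short.} By Step 2, $e_N-e_0$ equals $\sum_k(v_k-2z_k)$ plus a martingale term plus $o(N\xi)$. By \eqref{mom}, both $e_N-e_0$ and the martingale term have $L^2$ norm $O(\gamma\sqrt N)=o(N\xi)$. Since $v_k=2(v_k-z_k)-(v_k-2z_k)$, it follows that
\begin{equation}\label{ret}
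\E\|\vartheta_N\|\le2N\,\overline{\|v_k-z_k\|}+o(N\xi).
\end{equation}

In (i), $\|v_k-z_k\|\le\|z_k\|^2/(R_0\xi)$. So the expected cycle length is $(1+o(1))N$.

In (ii), apply \eqref{info} with $\hat u_k$ equal to $u_0+g_k^\top m_k$ clipped to $\mathcal J$. Then $|\hat u_k-f_k|\le|g_k^\top e_k|+O(\bar\rho^2)$. Since $\frac12e_k^\top Je_k=2\|z_k\|^2/\gamma^2$, \eqref{ids} and \eqref{mom} give $\overline{\mathsf I_k}\le(1+o(1))\tr M$. Comparison with the first inequality in \eqref{infoinf} shows that $t\ge1-\delta-o(1)$. By \eqref{lyap}, $W\le(\frac{1+t}2+o(1))\xi^2$. Therefore
\[
\overline{\|v_k-z_k\|^2}=W-2t\xi^2+\xi^2\le\bigl(\tfrac32(1-t)+o(1)\bigr)\xi^2\le\bigl(\tfrac32\delta+o(1)\bigr)\xi^2 .
\]
By \eqref{ret}, the expected cycle length is at most $(1+\sqrt{6\delta}+o(1))N$.

\smallskip
\emph{Step 5: conclusion.} Take any predictor. Condition on its seed and on the earlier cycles, which are independent of the current cycle. By Lemma \ref{lem:est} and \eqref{info}, the expected sum of $\mathcal E$ over the cycle is at least $(2c_0/I_0-o(1))N\,\overline{\mathsf I_k}$. For fixed $\xi$, cycle lengths and cycle losses are bounded. By the strong law over cycles, $\Gap$ is almost surely at least this quantity divided by the expected cycle length.

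In (ii), \eqref{ids} and \eqref{infoinf} give
\[
\frac{\Gap}{(4D'\xi^2)^{1/3}}\ge\frac{1-\delta}{1+\sqrt{6\delta}}-o(1)\ge1-4\sqrt\delta-o(1),
\]
and $\sqrt\delta\le(\kappa G^2/D')^{1/4}$. This proves (ii).

In (i), \eqref{info2} gives $\Gap\ge(1-o(1))(4D'\xi^2)^{1/3}$. Here $\|v_k\|\le\|z_k\|$, and all other steps have length at most $\xi$. By \eqref{mom} and the strong law, the process belongs to $\mathcal M_2((1+o(1))\xi)$. Running the construction with $(1-\epsilon)\xi$ in place of $\xi$, for an arbitrary fixed $\epsilon>0$, proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
Work in an eigenbasis of $J$, with eigenvalues $\lambda_i>0$. Put
\[
s_i^2=\xi^2\sqrt{\lambda_i}\big/\tr J^{1/2},\qquad N_i=\bigl\lceil(12/(\lambda_is_i^2))^{1/3}\bigr\rceil .
\]
For coordinate $i$, divide time into periods of length $N_i$. At position $l\in\{0,\dots,N_i-1\}$ of a period, let the coordinate equal $\pm a_l$, where $a_l=s_i\min\{l,N_i-l\}$. Use an independent fair sign for each coordinate and period. Then $\xi_k\le\xi$, $\|\vartheta_k\|=O(\xi^{1/3})$, and $\lambda_i\sum_la_l^2=1+o(1)$.

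Let $\mathcal G_k$ be generated by the seed and all data that precede $x_k$. By Lemma \ref{lem:est} and the independence of $x_k$,
\[
\E\,\mathcal E(\hat y_{k+1},f_k)\ge\Bigl(\frac{c_0}{I_0}-o(1)\Bigr)\sum_i\lambda_i\,\E\Var(\vartheta_k^{(i)}\mid\mathcal G_k)-O(\bar\rho^3).
\]
Fix a coordinate and reveal all signs except its current one. This can only lower the expected conditional variance. Compare the data with the process in which that sign is replaced by $0$. By \eqref{kl}, the information about the sign at position $l$ is at most $(\lambda_i/2+o(1))\sum_{l'<l}a_{l'}^2$. By Pinsker's inequality, the expected square of its posterior mean is at most twice this. So one period contributes at least
\[
\sum_l\lambda_ia_l^2\Bigl(1-\lambda_i\sum_{l'<l}a_{l'}^2-o(1)\Bigr)\ge\tfrac12-o(1)
\]
to the sum over $k$ of $\lambda_i\E\Var(\vartheta_k^{(i)}\mid\mathcal G_k)$. By the reverse Fatou lemma,
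\[
\E\Gap\ge(1-o(1))\frac{c_0}{I_0}\sum_i\frac1{2N_i}=\frac{1-o(1)}{2\cdot48^{1/3}}\,(4D'\xi^2)^{1/3}.
\]
For each predictor, some fixed sequence of signs attains at least this average, and that sequence gives a process in $\mathcal M_{\rm det}(\xi)$. Since $2\cdot48^{1/3}<8$, the proof is complete.
\end{proof}

\end{document}
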